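# Tensor Train Ranks and Block Sizes in randomly rotated Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor train ranks of a function depend on its coordinates. We determine which functions still have low rank after a random rotation. The ranks are almost surely infinite unless the function is a finite sum of polynomials times isotropic complex Gaussians. This extends Maxwell's characterization of the Gaussian from rank one to every rank. Below half the dimension, the rank at the middle cut is exactly the size of the smallest representation by commuting matrices. For homogeneous polynomials we identify the block sizes with weighted catalecticant ranks, in a range that cannot be enlarged. For polynomials in Gaussian space we show that the description is stable under approximation, with constants independent of the dimension.

## 1 Introduction

Regression in many variables needs an ansatz class with few parameters, and tensor trains [Ose11] are a standard choice. Götte, Schneider and Trunschke [GST21] refine this class by using the block structure of homogeneous polynomials [BGP22]. The cost of their format is governed by a block size, which they bound under a locality assumption on the variables. In their Riccati experiment they also observe that a diagonalization lowers the block size from 4 to 1.

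Both observations depend on well-chosen coordinates. Such coordinates can be sought numerically [KVLE16, DV22] or adapted to level sets [TT26], and a priori rank bounds such as [RDGS20] assume them. We ask what remains when the coordinates are unrelated to the function. *Which functions have small ranks, or small block sizes, in a random orthonormal frame?*

The answer is classical for rank one. By Maxwell's argument and its refinements [Kac39], a density that factorizes in every frame is an isotropic Gaussian. The equations $f(x+y)=f(x)f(y)$ and $f(x+y)=f(x)+f(y)$ for $x\perp y$ are solved in [Brz97] and [GS75]; see the survey [Sik15]. Recent extensions to tensor ensembles [Bon25] and quantum states [HZH26] retain an independence hypothesis. For higher rank, the equation $f(x+y)=\sum_i\phi_i(x)\psi_i(y)$ for *all* pairs $x,y$ is that of Levi-Civita [LC13]. Its solutions are the exponential polynomials, which do not include the Gaussian. We know of no earlier solution for orthogonal pairs and arbitrary rank.

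We show that the answer is given by the functions
$$f(x)=\alpha^{T}\exp\Big(|x|^2A_0+\sum_{i=1}^d x_iA_i\Big)\beta ,\qquad A_0,\dots,A_d\ \text{commuting matrices}. \tag{1}$$

- Every analytic or square integrable function not of this form has infinite ranks in almost every frame (Theorem 3.1).
- If the almost sure rank $r$ at the $k$-th cut is less than $\min\{k,d-k\}$, then (1) holds with matrices of size exactly $r$ (Theorem 3.3).
- Block sizes below $\lfloor d/2\rfloor$ have an equally exact description, whatever the degree (Theorem 3.6).
- For a polynomial of degree $g$ in $d\gtrsim gr$ randomly rotated variables, rank $r$ approximation beats approximation by functions of $r$ linear forms and $|x|^2$ by at most a factor $O(\sqrt g)$ (Theorem 4.1). Approximate low rank also forces proximity to (1) with the same $r$ (Corollary 4.3).

Section 2 fixes notation. Section 3 contains the exact results and Section 4 the approximate ones. Section 5 applies them to two examples from [GST21].

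## 2 Notation

Throughout, $d\ge2$, $Q$ is Haar distributed on $SO(d)$, and $\gamma$ is the standard Gaussian measure on $\mathbb R^d$. The product $x\cdot y=\sum_i x_iy_i$ and the square $|x|^2=x\cdot x$ are extended bilinearly to complex vectors. A nonzero real function is *admissible* if it is analytic on a connected open neighbourhood of $0$, or if it belongs to $L^2(\gamma)$.

### 2.1 Ranks and rotations

**Definition 2.1.** For a subspace $U\subseteq\mathbb R^d$, let $\operatorname{rk}_Uf$ be the least $r$, or $\infty$ if there is none, such that
$$f(x+y)=\psi(y)^T\phi(x),\qquad x\in U,\ y\in U^\perp, \tag{2}$$
where $\phi$ and $\psi$ have $r$ components. The identity is meant near $0$ for analytic functions and almost everywhere in $L^2(\gamma)$. For $1\le k\le d-1$ put
$$r_k(f)=\operatorname{rk}_{\langle e_1,\dots,e_k\rangle}f,\qquad r_k^*(f)=\sup_{\dim U=k}\operatorname{rk}_Uf .$$

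The numbers $r_k(f)$ are the tensor train ranks. We use the same definition for complex-valued functions. Allowing complex factors does not change the rank of a real function.

**Lemma 2.2.** *If $f$ is admissible, then $r_k(f\circ Q)=r_k^*(f)$ almost surely.*

*Proof.* For analytic $f$, the number $r_k(f\circ Q)$ is the rank of an infinite matrix of Taylor coefficients. Its countably many minors are polynomials in $Q$. Each vanishes on all of $SO(d)$ or on a null set.

For $f\in L^2(\gamma)$, the Fourier transform $\hat\varphi$ of $\varphi=fe^{-|x|^2/2}$ is entire. The weight and the Fourier transform both factorize over $U\oplus U^\perp$. Hence $\operatorname{rk}_Uf=\operatorname{rk}_U\hat\varphi$ for every $U$, and the first case applies. ∎

### 2.2 Sets of polynomials

As in [GST21], $S_g^d$ is the space of polynomials of degree at most $g$, and $W_g^d$ is the space of homogeneous polynomials of degree $g$. For $f\in W_g^d$, the *block size* $\rho_{k,j}(f)$ is the rank $r_k$ of the part of $f$ that has degree $j$ in $x_1,\dots,x_k$. These are the sizes of the blocks in a minimal block-sparse tensor train, and $r_k=\sum_j\rho_{k,j}$. The ansatz class of [GST21] is
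$$B_\rho(W_g^d)=\{f\in W_g^d:\ \rho_{k,j}(f)\le\rho\ \text{ for all }k,j\}.$$
By the proof of Lemma 2.2, $\rho_{k,j}(f\circ Q)$ almost surely equals its maximum over $Q$, which we denote by $\rho^*_{k,j}(f)$.

### 2.3 Commuting representations

**Definition 2.3.** The *length* $\ell(f)$ is the least $n$, or $\infty$ if there is none, such that (1) holds with real $n\times n$ matrices and $\alpha,\beta\in\mathbb R^n$. We write $A(x)=\sum_{i\ge1}x_iA_i$. A *lift* of $f$ is a real entire function $F(x,t)$ with $f(x)=F(x,|x|^2)$.

**Lemma 2.4.**

1. *$\ell(f)\le n$ if and only if $f$ has a lift whose partial derivatives of all orders span a space of dimension at most $n$.*
2. *$r_k^*(f)\le\ell(f)$ for all $k$.*
3. *If $\ell(f)\le n$, then $f$ is a function of $|x|^2$ and at most $n$ linear forms.*

*Proof.* Given (1), put $F(x,t)=\alpha^T\exp(tA_0+A(x))\beta$. Every derivative of $F$ has the same form with another vector $\beta$. Conversely, given a lift $F$, let $A_0,A_1,\dots,A_d$ be the matrices of $\partial_t,\partial_1,\dots,\partial_d$ on the span of its derivatives. Take $\beta=F$ and let $\alpha$ be evaluation at $0$. Then (1) is Taylor's formula.

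The second claim follows from the tensor train
$$f(Qx)=\alpha^T\prod_{i=1}^d\exp\big(x_i^2A_0+x_iA(Qe_i)\big)\,\beta .$$
For the third, note that $F$ is constant in every direction $v$ with $A(v)\beta=0$. ∎

The passage from derivatives to commuting cores is known; see [BT24] for polynomials. Our task is to prove converses of the second claim.

## 3 Theoretical Foundation

### 3.1 Finite rank

We first decide when the ranks are finite at all. We repeatedly use a standard uniqueness property: the functions $e^{m}$, for distinct polynomials $m$ with $m(0)=0$, are linearly independent over the polynomials.

**Theorem 3.1.** *Let $f$ be admissible and $1\le k\le d-1$. The following are equivalent.*

1. *$r_k(f\circ Q)<\infty$ with positive probability.*
2. *There are nonzero complex polynomials $p_j$ and distinct pairs $(a_j,b_j)\in\mathbb C\times\mathbb C^d$ such that*
$$f(x)=\sum_{j=1}^Jp_j(x)\,e^{a_j|x|^2+b_j\cdot x}. \tag{3}$$
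3. *$\ell(f)<\infty$.*

*In this case*
$$\sum_{j=1}^J\Big(1+\tfrac12\deg p_j\Big)\le r_k^*(f). \tag{4}$$

For rank one, (4) leaves a single Gaussian, which is Maxwell's theorem. Equality holds in (4) when all $p_j$ are powers of $|x|^2$.

The idea is that a complex vector $n$ with $n\cdot n=0$ is orthogonal to itself. Along such an *isotropic* direction, the rank condition becomes a differential equation.

For a holomorphic function $h$ of one variable put $\tau_s(h)=\det(h^{(i+j)})_{i,j=0}^{s-1}$. This is the Wronskian of $h,\dots,h^{(s-1)}$. So $\tau_{r+1}(h)\equiv0$ if and only if $h$ solves a nontrivial linear equation with constant coefficients of order at most $r$. We then say that $h$ has *order* at most $r$. If the order is exactly $s$, Abel's formula gives $\tau_s(h)(z)=ce^{\mu z}$ with $c\neq0$.

The next lemma is a local variant of results on entire quasipolynomials [Ron78, Ron96]. We prove the version that we need.

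**Lemma 3.2.** *Let $f$ be holomorphic on a polydisc and of order at most $r$ on every line parallel to an axis. Then $f$ is a finite sum $\sum_jp_je^{m_j}$ with polynomials $p_j,m_j$.*

*Proof.* We use induction on the number of variables, the case of one variable being clear. By the identity theorem we may pass to smaller polydiscs.

Write the variables as $(z,x')$. After shrinking, the order of $f(\cdot,x')$ is constant. By Cramer's rule its minimal monic equation has coefficients holomorphic in $x'$. After shrinking again, the distinct characteristic roots $\lambda_j(x')$ are holomorphic and have constant multiplicities. Thus
$$f=\sum_{j=1}^Jf_j,\qquad f_j=P_j(z,x')\,e^{z\lambda_j(x')}, \tag{5}$$
where the $P_j\ne0$ are polynomials in $z$ with holomorphic coefficients. We may assume that $\lambda_1(x')$ is a vertex of the convex hull of the roots throughout the polydisc.

Let $w$ be one of the variables $x'$, and form the determinants $\tau_s$ with respect to $w$. In the expansion of $\tau_{r+1}(f)=0$, the exponential $e^{(r+1)z\lambda_1}$ arises only when every factor comes from $f_1$. Hence $\tau_{r+1}(f_1)=0$.

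Let $s\geq1$ be minimal with $\tau_{s+1}(f_1)\equiv0$. Then $\tau_s(f_1)=Re^{sz\lambda_1}$, where $R\ne0$ is polynomial in $z$. On each line in direction $w$ this function has the form $ce^{\mu w}$, possibly with $c=0$. Therefore
$$R\,\partial_w^2R-(\partial_wR)^2+szR^2\,\partial_w^2\lambda_1=0 .$$
Comparing degrees in $z$ gives $\partial_w^2\lambda_1=0$. So $\lambda_1$ is a polynomial that is affine in each variable.

For fixed $z$, the function $P_1(z,\cdot)=e^{-z\lambda_1}f_1$ consequently has order at most $r$ in each variable. By induction it has the asserted form, and Lagrange interpolation in $z$ shows the same for $f_1$. Finally, $f-f_1$ has order at most $2r$ in each variable and one term fewer in (5). Repeating the argument exhausts the sum. ∎

*Proof of Theorem 3.1.* If (3) holds, then $\sum_jp_j(x)e^{a_jt+b_j\cdot x}$ is real by uniqueness and is a lift. Lemma 2.4 now gives $2\Rightarrow3\Rightarrow1$. Assume 1, so that $r=r_k^*(f)<\infty$ by Lemma 2.2.

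*The analytic case.* Here we allow complex values and extend $f$ holomorphically near $0$. For real vectors $u\perp w$ there is a $k$-dimensional $U$ with $u\in U$ and $w\in U^\perp$. By (2),
$$\det\big(\partial_u^i\partial_w^jf\big)_{i,j=0}^r\equiv0 .$$
Take $w=Ku$ with $K$ skew-symmetric. The identity is polynomial in $(u,K)$, so it also holds for complex $u$ and $K$.

Let $n\neq0$ be isotropic and choose $v$ with $v\cdot n=1$. Then $K=nv^T-vn^T$ satisfies $Kn=n$. Taking $u=n$ shows that $f$ has order at most $r$ on every line in direction $n$. Isotropic vectors span $\mathbb C^d$, so Lemma 3.2 gives $f=\sum_jp_je^{m_j}$. We normalize so that $p_j\ne0$, $m_j(0)=0$ and the $m_j$ are distinct.

Fix an isotropic $n$. For each polynomial $\mu$ among the $\partial_nm_j$, let $f_\mu\neq0$ be the sum of the terms with $\partial_nm_j=\mu$. For generic $x$, the numbers $\mu(x)$ are distinct and all $f_\mu(x)$ are nonzero. Then $f_\mu(x+tn)$ is a nonzero polynomial in $t$ times $\exp\int_0^t\mu(x+sn)\,ds$, and these exponents are distinct. Since $f(x+tn)$ has finite order, uniqueness forces every exponent to be linear in $t$. Thus $\partial_n^2m_j=0$.

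The choices $n=e_a\pm\mathrm ie_b$ give $\partial_a\partial_bm_j=0$ and $\partial_a^2m_j=\partial_b^2m_j$ for $a\ne b$. Hence $m_j=a_j|x|^2+b_j\cdot x$.

*The square integrable case.* Let $\varphi$ be as in Lemma 2.2. By the analytic case, $\hat\varphi$ has the form (3). It suffices to show that all its coefficients satisfy $\operatorname{Re}a_j<0$, since Fourier inversion then gives (3) for $\varphi$ and for $f$.

On a generic real line, $\hat\varphi=\sum_jq_j(t)e^{a_jt^2+c_jt}$ with $q_j\ne0$ and distinct pairs $(a_j,c_j)$. This tends to zero as $t\to\pm\infty$ by the Riemann–Lebesgue lemma. Suppose that some $\operatorname{Re}a_j\ge0$. After reversing $t$ if necessary, the lexicographically largest triple $(\operatorname{Re}a_j,\operatorname{Re}c_j,\deg q_j)$ is at least $(0,0,0)$. Dividing by the corresponding growth factor shows that a nontrivial sum
$$\sum_j\kappa_j\,e^{\mathrm i(t^2\operatorname{Im}a_j+t\operatorname{Im}c_j)}$$
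with distinct phases tends to zero. But its mean square on $[0,T]$ tends to $\sum_j|\kappa_j|^2>0$, a contradiction.

*The bound (4).* For almost every $U$, the exponents in (3) remain distinct on $U$ and on $U^\perp$. By uniqueness the ranks of the terms then add, so $r_k^*(f)=\sum_jr_k^*(p_j)$.

Let $p$ be the leading form of $p_j$ and $m$ its degree. As a limit of rescalings of $p_j$, it satisfies $r_k^*(p)\le r_k^*(p_j)$. Choose a real plane on which $p\ne0$ and a rotating orthonormal frame $u_\vartheta,w_\vartheta$ in it. Write
$$p(su_\vartheta+tw_\vartheta)=\sum_{i=0}^mc_i(\vartheta)s^{m-i}t^i .$$
For each $\vartheta$, at most $r_k^*(p)$ coefficients are nonzero. Neither $c_0$ nor $c_m$ vanishes identically, and $c_i'=(i+1)c_{i+1}-(m-i+1)c_{i-1}$. So no two consecutive coefficients vanish identically. For generic $\vartheta$, at least $1+m/2$ of them are therefore nonzero. ∎

### 3.2 The exact rank

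When there are enough variables on both sides of the cut, the bound in Lemma 2.4 is an equality.

**Theorem 3.3.** *Let $f$ be admissible. If $r_k^*(f)<\min\{k,d-k\}$, then $\ell(f)=r_k^*(f)$. Consequently, almost surely and for all $k$,*
$$\min\{\ell(f),k,d-k\}\le r_k(f\circ Q)\le\ell(f).$$

The proof finds a plane that can be rotated without moving the interpolation points of a cross approximation. On this plane we apply a matrix version of Maxwell's argument. We isolate the step, because it is needed again for block sizes.

Given (2) with $r$ components, call a unit vector $u\in U$ *regular* if the values of $\phi$ on $U\cap u^\perp$ span $\mathbb R^r$. Define regular vectors in $U^\perp$ in the same way, using $\psi$. Regularity is an open condition.

**Proposition 3.4.** *Let $f$ be entire, and let (2) hold with $\dim U=k$ and $r=r_k^*(f)$ components. Suppose that $U$ and $U^\perp$ both contain regular vectors. Then there are commuting $r\times r$ matrices such that*
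$$\phi(x)=e^{|x|^2A_0+A(x)}\phi(0),\qquad \psi(y)^T=\psi(0)^Te^{|y|^2A_0+A(y)}. \tag{6}$$

*Proof.* Fix regular $u\in U$ and $w\in U^\perp$, and put $U_1=U\cap u^\perp$ and $U_2=U^\perp\cap w^\perp$.

*Transfer matrices.* The subspace $U_1+\mathbb Rw$ has dimension $k$ and orthogonal complement $U_2+\mathbb Ru$. So the functions $U_1\ni x\mapsto f(x+su+y)$, with $s\in\mathbb R$ and $y\in U_2$, span a space of dimension at most $r$. Since $w$ is regular, this space contains the components of every $\phi(\cdot+su)$. Since $u$ is regular, the components of $\phi$ form a basis of it. Using also the symmetric argument, we obtain unique matrices with
$$\phi(x+su)=X_u(s)\phi(x),\qquad\psi(y+tw)^T=\psi(y)^TY_w(t)\qquad(x\in U_1,\ y\in U_2). \tag{7}$$
They are smooth in $s$ and $t$. By uniqueness, $X_u$ does not depend on $w$, and $Y_w$ does not depend on $u$.

*A functional equation.* Choose $x_1,\dots,x_r\in U_1$ and $y_1,\dots,y_r\in U_2$ such that the matrices $\Phi_1=(\phi(x_j))_j$ and $\Phi_2=(\psi(y_i))_i$ are invertible. For $z$ in the plane $\langle u,w\rangle$ define
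$$E(z)=\Phi_2^{-T}\big(f(y_i+z+x_j)\big)_{i,j}\,\Phi_1^{-1}.$$
Then $E(0)=I$, $E(su)=X_u(s)$ and $E(tw)=Y_w(t)$.

Let $z\perp z'$ be nonzero vectors of this plane. The points $x_j$ and $x_j+z$ lie in the $k$-dimensional space $U_1+\mathbb Rz$. The points $y_i$ and $y_i+z'$ lie in its orthogonal complement. Hence
$$\operatorname{rank}\begin{pmatrix}I&E(z)\\E(z')&E(z+z')\end{pmatrix}\le r .$$
The Schur complement vanishes, so
$$E(z+z')=E(z')E(z)\qquad\text{for }z\perp z'. \tag{8}$$
In particular $E(su+tw)=X_u(s)Y_w(t)=Y_w(t)X_u(s)$.

*Solving the equation.* Write $X=X_u$, $Y=Y_w$, $A_u=X'(0)$ and $A_w=Y'(0)$. Insert $z=su+tw$ and $z'=\varepsilon(sw-tu)$ in (8), and differentiate at $\varepsilon=0$:
$$-tX'(s)Y(t)+sX(s)Y'(t)=(sA_w-tA_u)X(s)Y(t).$$
Now differentiate at $t=0$. All derivatives of $Y$ commute with $X(s)$, so
$$X'(s)=(A_u+2sA_0)X(s),\qquad 2A_0:=Y''(0)-A_w^2 .$$
The matrix $A_0$ commutes with $A_u$, which gives $X(s)=e^{s^2A_0+sA_u}$. It follows that $2A_0=X''(0)-A_u^2$ as well. By symmetry $Y(t)=e^{t^2A_0+tA_w}$, and $A_0,A_u,A_w$ commute. The matrix $A_0$ is determined by $u$ alone and also by $w$ alone, so it is the same for all regular pairs.

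*Assembling the directions.* By (7), the function $\tilde\phi(x)=e^{-|x|^2A_0}\phi(x)$ satisfies $\partial_u\tilde\phi=A_u\tilde\phi$ on $U$ for every regular $u$. Equality of mixed derivatives gives $[A_u,A_{u'}]\tilde\phi=0$ for regular $u,u'$. This commutator commutes with $A_0$, so it annihilates all values of $\phi$ and is zero. The same argument applies to $\psi$.

By openness, $U$ and $U^\perp$ have bases of regular vectors. Define $A(\cdot)$ by linear extension from these bases. Integrating the differential equations gives (6). ∎

*Proof of Theorem 3.3.* By Theorem 3.1 we may take $f$ entire. Choose $U$ with $\operatorname{rk}_Uf=r=r_k^*(f)$ and a minimal factorization (2). There are $r$ points of $U$ at which the values of $\phi$ form a basis. Since $r<k$, they lie in a hyperplane of $U$, whose normal is regular. The same holds in $U^\perp$.

Proposition 3.4 gives (1) with $\alpha=\psi(0)$ and $\beta=\phi(0)$, so $\ell(f)\le r$. Lemmas 2.2 and 2.4 give the remaining claims. ∎

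**Remark 3.5.** Let $r<\infty$ be the almost sure rank at $k=\lfloor d/2\rfloor$. Either Theorem 3.3 applies or $d\le2r+1$. In the second case (4) gives $\ell(f)\le r\binom{d+2r-2}{d}$. Thus $r\le\ell(f)\le r\,16^r$ in every dimension.

### 3.3 Block Sparse Tensor Trains

The total rank of a homogeneous polynomial can exceed $d$ even when all its blocks are small, so Theorem 3.3 does not cover this case. The grading lets us impose the dimension condition on each block separately.

Give $x_1,\dots,x_d$ weight one and $t$ weight two. For a polynomial $F(x,t)$ that is homogeneous of weight $g$, define the weighted catalecticant ranks (cf. [IK99])
$$h_j(F)=\dim\big\langle\partial_x^\nu\partial_t^mF:\ |\nu|+2m=j\big\rangle .$$

**Theorem 3.6.** *Let $0\neq f\in W_g^d$ and $\rho<\lfloor d/2\rfloor$. The following are equivalent.*

1. *$f\circ Q\in B_\rho(W_g^d)$ with positive probability.*
2. *$f\circ Q\in B_\rho(W_g^d)$ for every rotation $Q$.*
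3. *$f$ has a lift $F$, homogeneous of weight $g$, with $h_j(F)\le\rho$ for all $j$.*

*More precisely, fix $k$ and suppose that $\rho^*_{k,j}(f)<\min\{k,d-k\}$ for all $j$. Then there is a homogeneous lift with $h_j(F)=\rho_{k,j}^*(f)$ for all $j$.*

*Proof.* Let $F$ be any homogeneous lift. For $x\perp y$, Taylor's formula gives
$$f(x+y)=\sum_{\nu,m}\frac{x^\nu|x|^{2m}}{\nu!\,m!}\,(\partial_x^\nu\partial_t^mF)(y,|y|^2).$$
Hence $\rho_{k,j}^*(f)\le h_j(F)$, which proves $3\Rightarrow2\Rightarrow1$. The implication $1\Rightarrow3$ follows from the last assertion with $k=\lfloor d/2\rfloor$.

To prove that assertion, choose $U$ at which all $\rho_{k,j}^*(f)$ are attained. Factorize each bihomogeneous part of $f$ minimally. This gives (2) with $r=r_k^*(f)$, where the $j$-th block of $\phi$ consists of $\rho_{k,j}^*(f)$ independent forms of degree $j$.

Each block has at most $k-1$ components. Evaluation at $k-1$ generic points of $U$ is therefore injective on the span of each block. These points lie in one hyperplane, and forms of different degrees cannot cancel on it. So $U$ contains a regular vector, and likewise $U^\perp$. Proposition 3.4 applies.

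Let $D_\lambda$ multiply the $j$-th block by $\lambda^j$. Then $\phi(\lambda x)=D_\lambda\phi(x)$ and $\psi(\lambda y)=\lambda^gD_\lambda^{-1}\psi(y)$. Uniqueness in (7) yields
$$X_u(\lambda s)=D_\lambda X_u(s)D_\lambda^{-1},\qquad Y_w(\lambda t)=D_\lambda Y_w(t)D_\lambda^{-1}.$$
So $A(x)$ maps block $j$ to block $j+1$, and $A_0$ maps it to block $j+2$. The vector $\phi(0)$ lies in block $0$, and $\psi(0)$ lies in block $g$. Hence
$$F(x,t)=\psi(0)^Te^{tA_0+A(x)}\phi(0)$$
is a lift that is homogeneous of weight $g$. A derivative of weight $j$ replaces $\phi(0)$ by a vector in block $j$. Thus $h_j(F)\le\rho_{k,j}^*(f)$. ∎

Since $h_1(F)\le\rho$, such a polynomial depends only on $|x|^2$ and $\rho$ linear forms. Section 5.1 shows that the condition $\rho<\lfloor d/2\rfloor$ is optimal.

## 4 Approximation Errors

Regression only requires low rank approximately. We measure errors in $L^2(\gamma)$, where rotations are isometries. In this section $W_g^d$ and $B_\rho(W_g^d)$ are formed with the Hermite dictionary. We compare three classes:
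$$T_r=\{v\in L^2(\gamma):\ r_k(v)\le r\text{ for all }k\},\qquad \mathcal E_r=\{v\in S_g^d:\ \ell(v)\le r\},$$
$$\mathcal R_r=\{v\in S_g^d:\ v\text{ is a function of }|x|^2\text{ and }r\text{ linear forms}\}.$$
The last two are rotation invariant, and $\mathcal E_r\subseteq T_r\cap\mathcal R_r$. The letters $c$ and $C$ denote positive absolute constants.

**Theorem 4.1.** *Let $g,r\ge1$, $d\ge Cgr$ and $f\in S_g^d$. With probability at least $1-Ce^{-cd/g}$,*
$$\operatorname{dist}\big(f\circ Q,\ T_r\cup B_r(W_g^d)\big)\ \ge\ \frac c{\sqrt g}\,\operatorname{dist}(f,\mathcal R_r).$$

There is no additive error, so the bound is informative at every accuracy.

For the proofs we replace each Hermite polynomial $\mathrm{He}_\nu$ by $x^\nu$. This is the map $e^{\Delta/2}$, which commutes with orthogonal maps and leaves coefficient tensors unchanged. It therefore preserves ranks, block sizes and $\mathcal R_r$. By Theorem 3.3 it also preserves $\mathcal E_r$ when $r<\lfloor d/2\rfloor$.

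In the resulting norm the monomials are orthogonal with $\|x^\nu\|^2=\nu!$, and $\partial_a$ is adjoint to multiplication by $x_a$. For $h\in S_g^d$ we have
$$\|\nabla h\|^2\le g\|h\|^2,\qquad\|x_ah\|^2=\|h\|^2+\|\partial_ah\|^2 . \tag{9}$$
Matrices carry the Frobenius norm, and $\delta_r(M)$ is the distance from $M$ to the matrices of rank at most $r$.

We use concentration of measure on $SO(d)$ [GM83]: a function that is 1-Lipschitz in the Frobenius norm deviates from its median by more than $t$ with probability at most $Ce^{-cdt^2}$. The first part of the next lemma is the usual subspace embedding argument (cf. [Sar06]).

**Lemma 4.2.** *Let $P$ be a uniformly random orthogonal projection of rank $k$, and put $\theta=k/d$. Each of the following holds with probability at least $1-Ce^{-ck}$.*

1. *For a fixed space $\mathcal Y$ of matrices with $d$ rows and $\dim\mathcal Y\le k/C$, all $Y\in\mathcal Y$ satisfy $\frac12\sqrt\theta\,\|Y\|\le\|PY\|\le2\sqrt\theta\,\|Y\|$.*
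2. *For a fixed tuple $X$ of traceless $d\times d$ matrices, $\|PXP\|\le12\,\theta\,\|X\|$.*

*Proof.* The projection onto the first $k$ columns of $Q$ is 2-Lipschitz in $Q$.

For the first claim let $\|Y\|=1$. Then $\mathbb E\|PY\|^2=\theta$, and by concentration the median of $\|PY\|$ is $\sqrt\theta+O(d^{-1/2})$. Hence $\|PY\|/\sqrt\theta\in[0.9,1.1]$ except with probability $Ce^{-ck}$. A union bound over a $\frac14$-net of the unit sphere of $\mathcal Y$, with at most $9^{\dim\mathcal Y}$ points, proves the claim.

For the second claim let $\|X\|=1$. Orthogonal invariance gives
$$\mathbb E\,P_{ab}P_{ce}=\mu_1\delta_{ab}\delta_{ce}+\mu_2(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}),$$
with $\mu_1,\mu_2\ge0$ and $\mu_1+2\mu_2=\mathbb EP_{11}^2=\frac{k(k+2)}{d(d+2)}\le3\theta^2$. Since the matrices are traceless, $\mathbb E\|PXP\|^2\le\mu_1+\mu_2\le3\theta^2$.

By Markov's inequality, the projections $P'$ with
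$$\|P'XP'\|\le5\theta,\qquad\|P'X\|\le3\sqrt\theta,\qquad\|XP'\|\le3\sqrt\theta$$
form a set of probability at least $\frac12$. By concentration, $P$ is within distance $\sqrt\theta$ of such a $P'$, except with probability $Ce^{-ck}$. Expanding $P=P'+(P-P')$ gives $\|PXP\|\le(5+3+3+1)\theta$. ∎

*Proof of Theorem 4.1.* We view a vector field with entries in $S_{g-1}^d$ as a matrix with $d$ rows, using an orthonormal basis of $S_{g-1}^d$. As in the method of active subspaces [Con15] we study the gradient, but we first remove a radial field.

Choose $h_0$ of degree at most $g-2$ that minimizes $\delta_r(\nabla f-xh_0)$. The minimum exists because $xh$ has rank $d>r$ for every $h\ne0$. Write
$$M=\nabla f-xh_0=M'+N,$$
where $M'$ is a rank $r$ truncated singular value decomposition of $M$. Put $\delta=\|N\|=\delta_r(M)$. By minimality, $N$ is orthogonal to all fields $xh$ with $\deg h\le g-2$. This means that $\operatorname{div}N=0$.

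*The distance to $\mathcal R_r$.* Choose orthonormal coordinates in which the first $n=d-r$ rows of $M'$ vanish. For $a,b\le n$ put $\Omega_{ab}=x_a\partial_b-x_b\partial_a$. Then $\Omega_{ab}f=x_aN_b-x_bN_a$, and (9) gives
$$\sum_{a<b\le n}\|\Omega_{ab}f\|^2\le2(n+g)\delta^2 .$$
The $\Omega_{ab}$ are skew-adjoint, and $-\sum\Omega_{ab}^2$ is the spherical Laplacian in $n$ variables. Its nonzero eigenvalues are at least $n-1$, and its kernel in $S_g^d$ lies in $\mathcal R_r$. Since $n\ge g+2$, we obtain
$$\operatorname{dist}(f,\mathcal R_r)\le2\delta. \tag{10}$$

*Reduction to one block.* Let $k=\lfloor\kappa d/g\rfloor$ with a small absolute constant $\kappa$, and let $\theta=k/d$. Let $P$ project onto the span $U$ of the first $k$ columns of $Q$. The map $\Gamma h=h\circ(I-P)$ is an orthogonal projection of $S_{g-1}^d$, and it acts on our matrices from the right. Expanding in monomials adapted to $U$ shows that
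$$\|(I-\Gamma)h\|\le\|P\nabla h\|. \tag{11}$$

The part of $f$ that is linear in the variables of $U$ has coefficient matrix $P(\nabla f)\Gamma$. This equals $PM\Gamma$, because $Px$ vanishes on $U^\perp$. For a member of $T_r$ or $B_r(W_g^d)$ in the rotated coordinates, the corresponding submatrix has rank at most $r$. So the distance in the theorem is at least $\delta_r(PM\Gamma)$.

*Three estimates.* Let $\Pi$ project onto the row space of $M'$. We claim that, except with probability $Ce^{-ck}$,
$$\|\Pi(I-\Gamma)\|_{\mathrm{op}}\le\tfrac12,\qquad\|PN(I-\Gamma)\|\le12\,\theta\sqrt g\,\delta,\qquad\delta_r(PM)\ge\tfrac14\sqrt\theta\,\delta. \tag{12}$$
The hypothesis $d\ge Cgr$ allows us to use Lemma 4.2 for spaces of dimension up to $2r$.

For the first estimate, apply part 1 of the lemma to the gradients of the polynomials $h$ in the range of $\Pi$. By (9) and (11), $\|(I-\Gamma)h\|\le2\sqrt{\theta g}\,\|h\|\le2\sqrt\kappa\,\|h\|$.

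For the second, (11) gives $\|PN(I-\Gamma)\|\le\|P(DN)P\|$, where $DN$ is the Jacobian of $N$. Its coefficient matrices are traceless because $\operatorname{div}N=0$. Also $\|DN\|\le\sqrt g\,\delta$. So part 2 of the lemma applies.

For the third, split the decreasingly ordered singular values of $M$ into consecutive groups of $2r$. Write $M=\sum_iM^{(i)}$ accordingly. The second half of each group dominates the first half of the next, so $\sum_i\delta_r(M^{(i)})^2\ge\delta^2/2$. The row spaces of the $M^{(i)}$ are orthogonal. Minimizing over projections $\Lambda$ of rank $r$ therefore gives
$$\delta_r(PM)^2=\min_\Lambda\sum_i\|(I-\Lambda)PM^{(i)}\|^2\ge\sum_i\delta_r(PM^{(i)})^2 .$$
Call $i$ good if part 1 of the lemma holds on the column space of $M^{(i)}$. For good $i$ we have $\delta_r(PM^{(i)})^2\ge\frac\theta4\delta_r(M^{(i)})^2$. By Markov's inequality, the good indices carry at least half of $\sum_i\delta_r(M^{(i)})^2$, except with probability $Ce^{-ck}$. This proves (12).

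*Conclusion.* Since $M\Pi=M'$,
$$PM\Gamma=PM\big(I-\Pi(I-\Gamma)\big)-PN(I-\Gamma).$$
By (12),
$$\delta_r(PM\Gamma)\ge\tfrac12\delta_r(PM)-12\,\theta\sqrt g\,\delta\ge\big(\tfrac18-12\sqrt\kappa\big)\sqrt\theta\,\delta .$$
Take $\kappa=192^{-2}$. The theorem follows from (10) and $\theta\ge\kappa/(2g)$. ∎

The theorem reduces the problem to $r+1$ variables, where the commuting structure can also be recovered.

**Corollary 4.3.** *For all $g,r\ge1$ there are $K,\eta>0$, independent of $d$, with the following property. If $d\ge K$, $f\in S_g^d$ and $\|f\|\le1$, then with probability at least $1-Ce^{-cd/g}$,*
$$\operatorname{dist}(f\circ Q,T_r)\ \le\ \operatorname{dist}(f,\mathcal E_r)\ \le\ K\operatorname{dist}(f\circ Q,T_r)^{\eta}.$$

*Proof.* The first inequality follows from Lemma 2.4. Below, implied constants depend only on $g$ and $r$.

Let $\mathcal P$ be the space of polynomials in $(s,t)\in\mathbb R^r\times\mathbb R$ of weight at most $g$, with a fixed Euclidean norm. Let $L$ be an $r\times n$ matrix with $d/3\le n\le d$ and singular values in $[\frac14,1]$. Put $J_LF=F(Lx,|x|^2/\sqrt d)$. We claim that
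$$\|J_LF\|\asymp\|F\|\qquad(F\in\mathcal P). \tag{13}$$

After a rotation, $x=(\xi,\zeta)$ with $\xi\in\mathbb R^r$ and $Lx=L_0\xi$. The substitution $F\mapsto F(L_0\xi,t+|\xi|^2/\sqrt d)$ and its inverse are uniformly bounded on $\mathcal P$. The polynomials $\xi^\nu(|\zeta|^2/\sqrt d)^m$ are orthogonal, with squared norms
$$\nu!\prod_{i=1}^m\frac{2i(n-r+2i-2)}d\asymp1 .$$
This proves (13).

Put $\varepsilon=\operatorname{dist}(f\circ Q,T_r)\le1$, and let $f_1$ be a nearest point to $f$ in $\mathcal R_r$. By Theorem 4.1, $\|f-f_1\|\lesssim\varepsilon$ with the stated probability. Write $f_1=J_LF$, where $L$ has orthonormal rows. Then $\|F\|\lesssim1$.

Let $U$ be spanned by the first $\lfloor d/2\rfloor$ columns of $Q$. By Lemma 4.2, except with probability $Ce^{-cd}$, the restrictions $L_1,L_2$ of $L$ to $U$ and $U^\perp$ have singular values in $[\frac14,1]$. The unfolding of $f_1$ at $U$ is $(J_{L_1}\otimes J_{L_2})H(F)$, where
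$$H(F)=F(s+s',t+t')\in\mathcal P\otimes\mathcal P.$$
So (13) gives $\delta_r(H(F))\lesssim\varepsilon$.

We now use the Łojasiewicz inequality [BCR98, Corollary 2.6.7]. It states that if two continuous semialgebraic functions on a compact semialgebraic set have the same zeros, then the modulus of each is bounded by a constant times a positive power of the modulus of the other. Apply it on a ball in $\mathcal P$ to $\delta_r(H(\cdot))$ and to the distance from $\{\operatorname{rank}H\le r\}$. It yields $F'\in\mathcal P$ with $\operatorname{rank}H(F')\le r$ and $\|F-F'\|\lesssim\varepsilon^\eta$, where we may take $\eta\le1$.

The rank of $H(F')$ is the dimension of the span of the derivatives of $F'$. Hence $J_LF'\in\mathcal E_r$ by Lemma 2.4, and $\|f-J_LF'\|\lesssim\varepsilon^\eta$ by (13). ∎

## 5 Examples

### 5.1 Riccati equation

The value function in [GST21, Section 5.1] is a quadratic form $f(x)=x^TGx$ with $G$ symmetric. Its homogeneous lifts are $F=x^T(G-\lambda I)x+\lambda t$, with $h_1(F)=\operatorname{rank}(G-\lambda I)$. Let $m$ be the largest multiplicity of an eigenvalue of $G$. For $2\le k\le d-2$, Theorem 3.6 gives
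$$\rho_{k,1}^*(f)=\min\{k,\ d-k,\ d-m\}.$$
For $d=8$, the block size 4 used in that experiment is thus necessary in almost every frame, unless an eigenvalue has multiplicity at least five.

Every quadratic form lies in $B_{\lfloor d/2\rfloor}(W_2^d)$, whereas $h_1(F)\ge d-1$ when the spectrum is simple. So Theorem 3.6 fails at $\rho=\lfloor d/2\rfloor$ for every $d\ge3$. The same forms satisfy $r_k^*\le\min\{k,d-k\}+2$, and $\ell\ge d-1$ by Lemma 2.4. For $d\geq7$, the threshold in Theorem 3.3 can therefore be raised by at most two.

### 5.2 Gaussian density

The function $e^{-|x|^2}$ of [GST21, Section 5.2] has length one. More generally, a mixture of $n$ isotropic Gaussians has length at most $n$. If one component is anisotropic, then uniqueness and Theorem 3.1 show that all ranks are almost surely infinite.

We can also list the forms that have block size one in almost every frame when $d\ge4$. By Theorem 3.6 they have a lift that depends only on $t$ and one linear form $s=b\cdot x$. The condition $h_2\le1$ says that $\partial_tF=a\,\partial_s^2F$ for some $a$, or that $\partial_s^2F=0$. Up to a constant factor, the solutions are
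$$\sum_{m\le g/2}\frac{a^m|x|^{2m}\,(b\cdot x)^{g-2m}}{m!\,(g-2m)!},\qquad |x|^g\ \ (g\text{ even}),\qquad (b\cdot x)\,|x|^{g-1}\ \ (g\text{ odd}).$$
All of them have $h_j\le1$ for every $j$. The first is the homogeneous part of degree $g$ of $e^{a|x|^2+b\cdot x}$.

## 6 Conclusion

Low tensor train rank survives a random rotation only for the commuting models (1). Below half the dimension, these models give the ranks and block sizes exactly, and for polynomials they also control the approximation error. Block-sparse regression in unadapted coordinates thus exploits a few ridge directions and radial symmetry. Any further compression, such as that due to variable locality, comes from the choice of coordinates.

Two quantitative questions remain open. For ranks of at least $\lfloor d/2\rfloor$ we have only the exponential bound on the length from Remark 3.5, and we do not know whether a polynomial bound holds. We also do not know whether the factor $\sqrt g$ in Theorem 4.1 is necessary.
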